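# GTD2 in Singular Regimes: Sampling Noise Stabilizes Two Null Directions, but Not Always Three

Claude

*Autonomous unpublished manuscript*

## Abstract

GTD2 is a standard algorithm for off-policy evaluation with linear features. When its feature interaction matrix (FIM) is singular, the mean update exerts no force along the null space, and regularization has been proposed as a remedy. In this paper, we ask whether the unregularized algorithm, run with a small constant step size, is actually unstable in this regime. The answer depends on the dimension of the null space. If this dimension is one or two, GTD2 always forgets its initialization exponentially fast and has a unique steady state. For every larger dimension and every discount factor, there is a problem on which GTD2 diverges almost surely for all small step sizes. In dimension one, the steady state is asymptotically a Cauchy distribution with explicit center and scale. In dimensions one and two, GTD2 converges on noise-free realizable problems to the true value function, even though the projected Bellman equation does not determine it.

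## 1 Introduction

Temporal-difference (TD) learning with function approximation can diverge when states are sampled off-policy [18]. GTD2 [17] avoids this by performing stochastic primal–dual updates on the mean-square projected Bellman error (MSPBE). Its standard analysis assumes that the *feature interaction matrix* (FIM) is nonsingular. The constant step-size theory of linear stochastic approximation [5, 12] needs the same assumption, because it requires a Hurwitz mean matrix.

Without this assumption, the minimizers of the MSPBE form an affine set. Yu [20] analyzed constant step-size algorithms in this generality, with the iterates constrained to bounded sets. Wang and Bertsekas [19] showed that simulation noise can destroy the convergence of iterative methods for singular systems. Perdomo et al. [16] proved that a broad class of moment-based estimators then cannot identify the value function, even when the features represent it exactly. Recently, Na and Lee [14] proposed R-GTD, which restores a unique solution by regularization. Since the MSPBE does not determine where a GTD2 trajectory ends up, they compare R-GTD with the whole affine set. These works leave open whether GTD2 itself is stable along that set, and what it selects there.

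In this paper, we address these questions for small constant step sizes. The null-space component of GTD2 is a martingale, so the mean dynamics cannot decide them. We show that the sampling noise does, with the same critical dimension as in Pólya's theorem on random walks. Appendix F compares the results and methods with earlier work.

The main contributions are the following.

(a) We prove that GTD2 is almost surely exponentially stable for all small step sizes whenever the FIM has nullity one or two. No genericity or noise condition is needed.

(b) We prove that two cannot be replaced by any larger number, for any discount factor.

(c) For nullity one, we identify the steady state as asymptotically Cauchy. For realizable problems we obtain its exact limiting median error.

## 2 Preliminaries

### 2.1 Markov decision process

We use the setting of [14]. The Markov decision process is finite, with discount factor $\gamma\in(0,1)$. The target policy $\pi$ has transition matrix $P^\pi$ and value function $V^\pi$. The behavior policy $\beta$ satisfies $\beta(a|s)>0$ whenever $\pi(a|s)>0$. The feature matrix $\Phi$ has rows $\phi(s)^\top$ and full column rank $q$.

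Samples $(s,a,r,s')$ are i.i.d., with $s\sim d^\beta$, $a\sim\beta(\cdot|s)$, $s'\sim P(\cdot|s,a)$ and $r=r(s,a,s')$. Here $d^\beta$ is any distribution with full support, for example the stationary distribution of an irreducible behavior chain. With $\rho=\pi(a|s)/\beta(a|s)$, put
$$\phi=\phi(s),\qquad \psi=\phi(s)-\gamma\rho\,\phi(s'),\qquad \delta(\theta)=\rho r-\psi^\top\theta,$$
$$M=-\mathbb E[\phi\psi^\top],\qquad B=\mathbb E[\phi\phi^\top]\succ0,\qquad b=\mathbb E[\rho r\phi].$$
The matrix $M$ is the FIM. We write $\mathcal N=\mathrm{Null}(M)$ and call $d=\dim\mathcal N$ the *nullity*. The Euclidean norm is $|\cdot|$, and a tilde marks an independent copy of a sample.

### 2.2 Products of random matrices

Let $G_0,G_1,\dots$ be i.i.d. with values in a finite set of invertible matrices. They induce a Markov chain on projective space. For a stationary distribution $\nu$ of this chain, put $\Lambda_\nu=\int\mathbb E\log(|G_0z|/|z|)\,d\nu(z)$.

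**Lemma 2.1** ([6, 7]).

(a) Almost surely, $k^{-1}\log\|G_{k-1}\cdots G_0\|$ converges to a constant $\Lambda$, the top Lyapunov exponent. Moreover, $\Lambda=\Lambda_\nu$ for some $\nu$.

(b) For each $z\ne0$, almost surely $k^{-1}\log|G_{k-1}\cdots G_0z|$ converges to $\Lambda_\nu$ for some $\nu$.

(c) If the matrices share an invariant subspace, then $\Lambda$ is the larger of the exponents on that subspace and on the quotient.

**Lemma 2.2** ([2, 3]). Let $(G_k,g_k)$ be i.i.d. and finitely valued, with $\Lambda<0$. Then $z_{k+1}=G_kz_k+g_k$ has a unique stationary distribution, and $z_k$ converges to it in law from every initial point.

### 2.3 Review of GTD2 and R-GTD

The projected Bellman equation (PBE) is $M\theta+b=0$. Whether or not it is solvable, the minimizers of the MSPBE form a translate of $\mathcal N$:
$$\Theta_{\rm GTD2}=\{\theta:M^\top B^{-1}(M\theta+b)=0\}.$$
For a parameter $c>0$, the R-GTD solution of [14] is determined by
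$$(M^\top B^{-1}M+c^{-1}B)\,\theta_{\rm RGTD}=-M^\top B^{-1}b.\tag{1}$$
GTD2 with constant step size $\alpha$ is
$$\theta_{k+1}=\theta_k+\alpha\psi_k\phi_k^\top\lambda_k,\qquad \lambda_{k+1}=\lambda_k+\alpha\big(\delta_k(\theta_k)-\phi_k^\top\lambda_k\big)\phi_k.$$
The difference $z_k$ between two runs on the same data satisfies
$$z_{k+1}=(I+\alpha J_k)z_k,\qquad J=\begin{pmatrix}0&\psi\phi^\top\\-\phi\psi^\top&-\phi\phi^\top\end{pmatrix},\qquad \bar J:=\mathbb EJ=\begin{pmatrix}0&-M^\top\\M&-B\end{pmatrix}.\tag{2}$$
Let $\Lambda(\alpha)$ be the top Lyapunov exponent of (2). We call GTD2 *stable* if $\Lambda(\alpha)<0$. Any two runs then merge exponentially fast, and Lemma 2.2 gives a unique *steady state*.

**Problem 1.** For singular $M$ and small $\alpha>0$, decide whether GTD2 is stable, and describe its steady state.

## 3 Null-space dynamics of GTD2

This section reduces the stability question to a differential inequality on $\mathcal N$. We first separate the slow and fast variables, then record the structure of their coupling (Lemma 3.1), and finally state the reduction (Proposition 3.2).

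Write $z=(x,v)$ with $x\in\mathcal N$ and $v\in\mathcal V:=\mathcal N^\perp\times\mathbb R^q$. Let $\omega$ be the orthogonal projection of $\psi$ onto $\mathcal N$, and put $p=(0,\phi)\in\mathcal V$ and $Q=\omega p^\top$. Let $A$ be the compression of $J$ to $\mathcal V$, and $\bar A=\mathbb EA$. One step of (2) reads
$$x^+=x+\alpha Qv,\qquad v^+=v+\alpha(Av-Q^\top x),\qquad \mathbb EQ=0.\tag{3}$$
Thus $x_k$ is a martingale and $\mathbb E|x_k|\ge|x_0|$. In particular, (2) is never mean-square contractive.

Let $H(t)$ be the lower right $q\times q$ block of $e^{t\bar J}$. For symmetric operators $X,Y$ on $\mathcal N$ and smooth $F$, define
$$K(X)=\mathbb E[(\omega^\top X\omega)\phi\phi^\top],\qquad T(X,Y)=\int_0^\infty\operatorname{tr}\big(K(X)H(t)K(Y)H(t)\big)\,dt,$$
$$\mathcal LF(x)=\tfrac12T\big(xx^\top,\nabla^2F(x)\big).$$

**Lemma 3.1.**

(a) $\bar A$ is Hurwitz, so $H(t)$ decays exponentially.

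(b) $H(t)$ is symmetric, and $\Sigma_j:=\int_0^\infty H(t)^{\otimes j}dt\succ0$ for every $j\ge2$.

(c) $K(xx^\top)\ne0$ for every nonzero $x\in\mathcal N$.

The proof is in Appendix B. Since $T(X,Y)=\operatorname{vec}K(X)^\top\Sigma_2\operatorname{vec}K(Y)$, the form $T$ is symmetric and positive semidefinite. Its rank equals the rank of the linear map $K$.

**Proposition 3.2.** Let $F(x)=\log|x|+f(x)$, where $f$ is smooth on $\mathcal N\setminus\{0\}$ and $f(tx)=f(x)$ for all $t\neq0$. Then, as $\alpha\to0$,
$$\min_{|x|=1}\mathcal LF(x)-o(1)\ \le\ \alpha^{-3}\Lambda(\alpha)\ \le\ \max_{|x|=1}\mathcal LF(x)+o(1).$$
If $K(I)\succ0$, the same bounds hold uniformly for all $\Lambda_\nu$.

The proof is in Appendix C.

## 4 Stability and steady state of GTD2

We first determine for which nullities stability is guaranteed. We then describe the steady state and compare it with the true value function.

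### 4.1 Stability of GTD2

**Theorem 4.1.**

(a) Let $d=1$ and $\mathcal N=\mathbb Rn$ with $|n|=1$. Then $\tau:=T(nn^\top,nn^\top)>0$ and
$$\Lambda(\alpha)=-\tfrac12\tau\alpha^3+o(\alpha^3).$$

(b) Let $d=2$. There are an integer $j\ge2$ and constants $C_1,C_2>0$ such that, for all small $\alpha$,
$$-C_2\alpha^{2j-1}\le\Lambda(\alpha)\le-C_1\alpha^{2j-1}.$$
Moreover, $j=2$ if and only if $K$ has rank at least two.

(c) Let $d\ge3$ and let $K$ have rank one. Then $\Lambda(\alpha)\ge C_1\alpha^3$ for some $C_1>0$ and all small $\alpha$. Such problems exist for every $d\ge3$ and every $\gamma\in(0,1)$, with $d^\beta$ stationary under $\beta$.

The proof is in Appendix D, and the problems in (c) are constructed in Section 5.

Part (b) does not follow from the martingale property alone. Zero-drift walks in the plane can be transient [8]. For instance, the complex martingale $x^+=(1\pm i\alpha)x$ with fair random signs grows exponentially. GTD2 escapes this because the *same* matrix $Q$ carries the noise out of the null space and back into it. This makes $T$ positive semidefinite, and the proof turns that positivity into a sign for $\Lambda(\alpha)$.

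### 4.2 Error between the steady state and the true solution

Let $d=1$, and let $\theta^{(\alpha)}$ have the steady-state distribution of $\theta_k$. Define state weights and a weighted mean-square TD error by
$$w(s)=\int_0^\infty\phi(s)^\top H(t)K(nn^\top)H(t)\phi(s)\,dt\ge0,\qquad \mathcal E(\theta)=\mathbb E[w(s)\delta(\theta)^2].$$
Along the line $\Theta_{\rm GTD2}$, the function $\mathcal E$ is quadratic with leading coefficient $\tau$. Let $\bar\theta$ be its minimizer on that line, and put
$$\bar\lambda=B^{-1}(M\bar\theta+b),\qquad\sigma^2=\bar\lambda^\top K(nn^\top)\bar\lambda.$$

**Theorem 4.2.** Let $d=1$ and let $\mathsf C$ be a standard Cauchy variable. The following limits hold in law as $\alpha\to0$.

(a) If the PBE is solvable, then $\theta^{(\alpha)}\to\bar\theta+\sqrt{\mathcal E(\bar\theta)/\tau}\;\mathsf C\,n$.

(b) If the PBE is not solvable, then $\sqrt\alpha\,\theta^{(\alpha)}\to\sqrt{\sigma^2/\tau}\;\mathsf C\,n$.

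If the coefficient of $\mathsf C$ is nonzero, then $\mathbb E|\theta^{(\alpha)}|=\infty$ for every small $\alpha$.

When that coefficient is nonzero, a smaller step size therefore does not remove the fluctuations. In case (b) it enlarges them.

**Corollary 4.3.** Suppose that $V^\pi=\Phi\theta_*$.

(a) If $d=1$, the median of $|\theta^{(\alpha)}-\theta_*|$ converges to $\sqrt{\mathcal E(\theta_*)/\tau}$.

(b) If $d\in\{1,2\}$ and $\delta(\theta_*)=0$ almost surely, then for all small $\alpha$ and every initialization, $\theta_k\to\theta_*$ almost surely and exponentially fast.

(c) For every $c>0$ and every nonzero $x\in\mathcal N$,
$$\|\Phi\theta_{\rm RGTD}-V^\pi\|_{L^2(d^\beta)}\ge|x^\top B\theta_*|\big/\sqrt{x^\top Bx}.$$

Both results are proved in Appendix E. The median error of GTD2 is proportional to the TD noise at the true solution, whereas R-GTD loses the null-space component of $V^\pi$ at every noise level. There is no conflict with [16], because the limit of GTD2 depends on the data through more than their low-order moments. Residual-gradient methods [1] also solve noise-free problems. The point of (b) is that GTD2 does so although its objective is flat along $\mathcal N$.

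## 5 Examples

**Divergence for every $d\ge3$.** Fix $d$ and $\gamma$, and put
$$L=2d/\gamma,\qquad \epsilon=(L^2-1)^{-2},\qquad \mu=(L^2-1)/(L^2-2).$$
The states are the *inner* vectors $\pm e_i$ and the *outer* vectors $\pm Le_i$ of $\mathbb R^d$, with $\phi(s)=s$. All rewards are zero. There are two actions.

- *In* leads to a uniformly random inner state.
- *Out* leads from an outer state to a uniformly random outer state. From an inner state $s$, it leads to $\pm Ls$ with probabilities $(1\pm\mu/2)/(2d)$, and to each other outer state with probability $1/(2d)$.

The target policy always plays *out*, and the behavior policy plays it with probability $\epsilon$. The stationary distribution $d^\beta$ is uniform on each layer and gives the outer layer mass $\epsilon$. Let $\mu_s=\mu$ on inner states and $\mu_s=0$ on outer states. Then
$$\mathbb E[\psi|s]=(1-\mu_s)s,\qquad \mathbb E[\psi\psi^\top|s]=(1-2\mu_s)ss^\top+(4d/\epsilon)I.$$
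The parameters satisfy
$$(1-\epsilon)(1-\mu)+\epsilon L^2=0,\qquad(1-\epsilon)(1-2\mu)+\epsilon L^4=0.$$
The first identity gives $M=0$. The second gives $K(X)=(4d/\epsilon)\operatorname{tr}(X)B$, which has rank one. Hence $\mathcal LF=\kappa|x|^2\operatorname{tr}\nabla^2F$ for some $\kappa>0$. Proposition 3.2 with $F=\log|x|$ yields
$$\Lambda_\nu=\big(\kappa(d-2)+o(1)\big)\alpha^3\quad\text{for all }\nu.$$
For $d\ge3$ and small $\alpha$, Lemma 2.1(b) shows that $|(\theta_k,\lambda_k)|\to\infty$ exponentially, almost surely, from every nonzero initial point. This happens although $V^\pi=0$.

**Exact recovery with a flat objective.** Take the two-state chain of [18], with features $1$ and $2$, uniform sampling, and both states leading to the second. Let $\gamma=5/6$, with rewards $-2$ and $1$. Then $M=b=0$, so the MSPBE vanishes identically and $\theta_{\rm RGTD}=0$. The true parameter is $\theta_*=3$, and $\delta(\theta_*)=0$. By Corollary 4.3, $\theta_k\to3$ almost surely for small $\alpha$, even though $\mathbb E\theta_k=\theta_0$ for every $k$. Here $\tau=16/405$.

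## 6 Conclusion and limitations

A singular FIM cannot destabilize GTD2 at small constant step sizes unless its nullity is at least three, and at nullity three it can. With nullity one, the sampling noise selects a Cauchy distribution on the solution line.

The analysis assumes i.i.d. samples and a common step size for both variables, and the admissible range of $\alpha$ depends on the problem. The forgetting time is at least of order $\alpha^{-3}$, so noise is not a practical substitute for regularization. For $d\ge3$, Proposition 3.2 gives sufficient conditions for either sign, but we do not classify all problems. Markovian sampling remains open.

## A Mathematical preliminaries

In the appendices, $\alpha$ is small, and $c,C$ are positive constants independent of $\alpha$ and $\nu$. The symbol $\Delta$ denotes a one-step increment, and $O(\alpha^\infty)$ means $O(\alpha^i)$ for every $i$.

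We use the following extension of (3):
$$x^+=x+\alpha Qv+\alpha^{3/2}\zeta,\qquad v^+=v+\alpha(Av-Q^\top x+\xi).\tag{4}$$
Here $\zeta,\xi$ are mean-zero functions of the sample, bounded uniformly in $\alpha$. Let $S_0\succ0$ solve $\bar A^\top S_0+S_0\bar A=-I$, and put $y=v^\top S_0v$. Expanding the squares gives
$$\mathbb E|x^+|^2\le|x|^2+C\alpha^2y+C\alpha^3,\qquad \mathbb Ey^+\le(1-c\alpha)y+C\alpha^2\big(|x|^2+\mathbb E|\xi|^2\big).\tag{5}$$

The first lemma is a drift estimate in the style of [9].

**Lemma A.1.** Let $R_k\ge0$ be adapted. Suppose that before a stopping time $\mathsf t$, we have $|\Delta R_k|\le C\alpha$ and the conditional mean of $\Delta R_k$ is at most $-c\alpha R_k+C\alpha^2$. Then
$$\mathbb P\Big(\max_{k\le N\wedge\mathsf t}R_k>R_0+\alpha^{1/4}\Big)\le(1+N)\exp(-\alpha^{-1/4}).$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the conditional mean of $e^{\Delta R_k/\sqrt\alpha}$ is at most $1-c\sqrt\alpha R_k+C\alpha$. This exceeds one only if $R_k=O(\sqrt\alpha)$. Hence $e^{R_k/\sqrt\alpha}$ increases in conditional mean by at most $O(\alpha)\le1$ per step. Optional stopping and Markov's inequality finish the proof. ∎

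The second lemma uses a perturbed test function [11].

**Lemma A.2.** Let $F$ be smooth near a compact subset of $\mathcal N$, and write $F''=\nabla^2F(x)$. Put
$$S=\int_0^\infty e^{t\bar A^\top}\mathbb E[Q^\top F''Q]e^{t\bar A}dt,\qquad F_\alpha=F(x)+\tfrac\alpha2v^\top Sv-\alpha^{3/2}\mathbb E[\zeta^\top F''Q]\bar A^{-1}v,$$
$$\mathcal L_{\zeta,\xi}F=\tfrac12\mathbb E\big[(\xi-Q^\top x)^\top S(\xi-Q^\top x)+\zeta^\top F''\zeta\big].$$
Then, uniformly for $x$ in the compact set and $v$ bounded,
$$\mathbb E\Delta F_\alpha=\alpha^3\big(\mathcal L_{\zeta,\xi}F(x)+O(|v|+\sqrt\alpha)\big).$$
Moreover, $\mathcal L_{0,0}=\mathcal L$.

*Proof.* Let $\varepsilon=|v|+\sqrt\alpha$. We have $\mathbb E\Delta x=0$ and $\Delta x=O(\alpha\varepsilon)$. Also $\mathbb E\Delta v=\alpha\bar Av$ and $\Delta v=\alpha(\xi-Q^\top x)+O(\alpha\varepsilon)$. By Taylor's formula, the three terms of $F_\alpha$ have the following mean increments, up to $O(\alpha^3\varepsilon)$:
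$$\tfrac{\alpha^2}2v^\top\mathbb E[Q^\top F''Q]v+\alpha^{5/2}\mathbb E[\zeta^\top F''Q]v+\tfrac{\alpha^3}2\mathbb E[\zeta^\top F''\zeta],$$
$$\alpha^2v^\top S\bar Av+\tfrac{\alpha^3}2\mathbb E[(\xi-Q^\top x)^\top S(\xi-Q^\top x)],$$
$$-\alpha^{5/2}\mathbb E[\zeta^\top F''Q]v.$$
Add them and use $\bar A^\top S+S\bar A=-\mathbb E[Q^\top F''Q]$. The last claim follows from
$$Qe^{t\bar A}\tilde Q^\top=(\phi^\top H(t)\tilde\phi)\,\omega\tilde\omega^\top.\tag{6}$$
∎

## B Proof of Lemma 3.1

**(a)** Both $\bar J$ and $\bar J^\top$ vanish on $\mathcal N$, so $\bar A$ is the restriction of $\bar J$ to $\mathcal V$. Let $(\theta,\lambda)$ be a complex unit eigenvector of $\bar A$. The real part of its eigenvalue is $-\lambda^*B\lambda$. If this is nonnegative, then $\lambda=0$ and hence $M\theta=0$. Since $\theta\perp\mathcal N$, we get $\theta=0$, a contradiction.

**(b)** Conjugation by $\operatorname{diag}(-I,I)$ maps $\bar J$ to $\bar J^\top$, so $H(t)$ is symmetric. By a Schur complement, the Laplace transform of $H$ is $N(s)^{-1}$, where $N(s)=sI+B+MM^\top/s$. For real $u\ne0$, the Fourier transform of $t\mapsto H(|t|)$ is therefore
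$$\hat H(u)=N(iu)^{-1}+N(iu)^{-*}=2N(iu)^{-1}BN(iu)^{-*}\succ0.$$
It is bounded and is $O(u^{-2})$ at infinity. The convolution theorem gives
$$2\Sigma_j=(2\pi)^{1-j}\int_{\mathbb R^{j-1}}\hat H(u_1)\otimes\cdots\otimes\hat H(u_{j-1})\otimes\hat H(-u_1-\dots-u_{j-1})\,du\succ0.$$

**(c)** Suppose $K(xx^\top)=0$, and let $V=\Phi x$. At each state with $\phi(s)\ne0$, we have $\psi^\top x=0$ almost surely, so $V(s)=\gamma(P^\pi V)(s)$. At all other states, $V(s)=0$. Hence $\|V\|_\infty\le\gamma\|V\|_\infty$, which forces $V=0$ and $x=0$. ∎

## C Proof of Proposition 3.2

**Step 1: removing an invariant subspace.** Let $\mathcal V_0$ be the largest subspace of $\mathcal V$ invariant under every value of $J$. By (5), the exponent on $\mathcal V_0$ is at most $-c\alpha$. We show below that the exponent on the quotient is $O(\alpha^3)$, so it equals $\Lambda(\alpha)$ by Lemma 2.1(c).

Since $Q$ vanishes on $\mathcal V_0$, the quotient recursion is again (3), with $A$ compressed to $\mathcal V\cap\mathcal V_0^\perp$. The compression preserves the Hurwitz property, the identity (6), and the inequality $z^\top Jz\le0$. We may therefore assume $\mathcal V_0=0$ here and in Appendix D.

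If $K(I)\succ0$, then $\mathcal V_0=0$ from the start. Indeed, for $(\theta,\lambda)\in\mathcal V_0$, the condition $Qv=0$ gives $\lambda=0$. Applying this to $\bar Jv=(0,M\theta)\in\mathcal V_0$ gives $\theta=0$.

**Step 2: concentration near $\mathcal N$.** Put $R=y/|x|^2\in[0,\infty]$ and $\mathcal C=\{R\le2\alpha^{1/4}\}$. We claim that every stationary $\nu$ satisfies
$$\nu(\mathcal C^c)=O(\alpha^\infty).\tag{7}$$

Consider the subspace of those $z$ whose images under all products of at most $i$ values of $J$ have zero $x$-component. These subspaces decrease in $i$, and stay constant once two consecutive ones agree. Hence they equal $\mathcal V_0=0$ at $i=2q$. By compactness, every unit vector $z_0$ has such an image, with at most $2q$ factors, whose $x$-component has norm at least $c$.

Write each factor as $\alpha^{-1}((I+\alpha J)-I)$ and expand. Some product of at most $2q$ values of $I+\alpha J$ then gives an $x$-component of norm at least $c\alpha^{2q}$. That product occurs with probability at least $c$. Since $|x_k|^2$ is a submartingale,
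$$\mathbb E|x_N|^2\ge c\alpha^{4q},\qquad N:=\lceil\alpha^{-2}\rceil.$$
Also $z^\top Jz\le0$ gives $|z^+|^2\le(1+C\alpha^2)|z|^2$, so $|z_N|\le C$.

Let $\mathsf t$ be the first time that $R_k\le\alpha^{1/4}$. Before $\mathsf t$ we have $|x|^2\le\alpha^{-1/4}y$, so (5) gives $\mathbb E[y_k;\mathsf t>k]\le C(1-c\alpha)^k$. Hence $\mathbb E[|x_N|^2;\mathsf t>N]=O(\alpha^\infty)$. Combining these bounds gives $\mathbb P(\mathsf t\le N)\ge c\alpha^{4q}$ from every initial direction. By the Markov property,
$$\mathbb P(\mathsf t>N')=O(\alpha^\infty),\qquad N':=N\lceil\alpha^{-4q-1}\rceil.$$

On $\{R\le1\}$, after normalizing $|x|=1$,
$$\Delta R=2\alpha\big[v^\top S_0(Av-Q^\top x)-R\,x^\top Qv\big]+O(\alpha^2).$$
This is $O(\alpha)$ and has mean at most $-c\alpha R+C\alpha^2$. Apply Lemma A.1 from time $\mathsf t$ until $R$ exceeds one. It gives $\mathbb P(z_{N'}\notin\mathcal C)=O(\alpha^\infty)$, and integration over $\nu$ proves (7).

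**Step 3: conclusion.** One step from $\mathcal C$ stays in $\{R\le1\}$. Let $g$ be a function on this subset of projective space, bounded uniformly in $\alpha$, and extend it by zero. Stationarity and (7) give
$$\int_{\mathcal C}\mathbb E\Delta g\,d\nu=O(\alpha^\infty),\qquad \Lambda_\nu=\int_{\mathcal C}\mathbb E\Delta(\log|z|+g)\,d\nu+O(\alpha^\infty).\tag{8}$$
Take $g=F_\alpha-\log|z|$ with $\zeta=\xi=0$. By homogeneity we may apply Lemma A.2 at $|x|=1$, where $|v|=O(\alpha^{1/8})$ on $\mathcal C$. Thus
$$\Lambda_\nu=\alpha^3\int_{\mathcal C}\mathcal LF\,d\nu+O(\alpha^{3+1/8}).$$
The proposition follows from (7) and Lemma 2.1(a). ∎

## D Proof of Theorem 4.1

Put $t_0=T(I,I)>0$. If $K$ has rank one, then $K(X)=\operatorname{tr}(\Gamma X)K(I)$ for a symmetric $\Gamma$ with $\operatorname{tr}\Gamma=1$. Lemma 3.1(c) gives $\Gamma\succ0$, and
$$\mathcal LF=\tfrac{t_0}2(x^\top\Gamma x)\operatorname{tr}(\Gamma\nabla^2F).\tag{9}$$

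### D.1 Parts (a) and (c)

In both parts $K$ has rank one. For $F=\frac12\log(x^\top\Gamma^{-1}x)$, equation (9) gives
$$\mathcal LF=\frac{t_0(d-2)}2\,\frac{x^\top\Gamma x}{x^\top\Gamma^{-1}x}.$$
This equals $-\tau/2$ if $d=1$, and has a positive minimum if $d\ge3$. Apply Proposition 3.2. ∎

### D.2 Part (b) when $K$ has rank at least two

The lower bound follows from Proposition 3.2 with $F=\log|x|$. For the upper bound, we construct $F$ with $\max\mathcal LF<0$.

**Polar form.** Write $x=|x|(\cos\frac\vartheta2,\sin\frac\vartheta2)$ and $e=(\cos\vartheta,\sin\vartheta)$. Primes denote derivatives. Let
$$E_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad E_2=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad u_i=\frac{T(I,E_i)}{t_0},\quad W_{ik}=\frac{T(E_i,E_k)}{t_0},$$
and put $m=u^\top e$ and $h=1-e^\top We$.

Take $F=\log|x|+f(\vartheta)$ and $g=2f'$. Any smooth $2\pi$-periodic $g$ of mean zero is allowed. At $|x|=1$, with $e\cdot E=e_1E_1+e_2E_2$,
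$$xx^\top=\tfrac12(I+e\cdot E),\qquad\nabla^2F=-e\cdot E+g'(I-e\cdot E)-g\,e'\cdot E.$$
Therefore
$$\tfrac4{t_0}\mathcal LF=-(1+m-h)+hg'+(\tfrac12h'-m')g.\tag{10}$$

**Two constraints.** Since $T$ is positive semidefinite of rank at least two, $W\succeq uu^\top$ and $W\ne uu^\top$. Next,
$$T(X,Y)=\mathbb E\Big[(\omega^\top X\omega)(\tilde\omega^\top Y\tilde\omega)\int_0^\infty(\phi^\top H(t)\tilde\phi)^2dt\Big].$$
The vector $(\omega^\top E_1\omega,\omega^\top E_2\omega)$ has norm $|\omega|^2$, so Cauchy–Schwarz gives $\operatorname{tr}W\le1$. Hence $h\ge e'^\top We'$, and
$$|u|<1,\qquad m'^2\le h\le1-m^2.\tag{11}$$

**Case 1: $h>0$ everywhere.** Put $r=\sqrt{1-m^2}$ and $s=\sqrt h/r\in(0,1]$. These functions are $\pi$-periodic, and $s\not\equiv1$. Since $m(\vartheta+\pi)=-m(\vartheta)$, there is a unique $V$ with
$$V'=m'(1-s^2)/h,\qquad V(\vartheta+\pi)=-V(\vartheta).$$
Define
$$\varpi=h^{-1/2}e^{-V-\operatorname{artanh}m}=\frac{e^{-V}}{s(1+m)}.$$
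Because $(V+\operatorname{artanh}m)'=m'/h$, the last two terms of (10) equal $(h\varpi g)'/\varpi$.

Let $\mathcal I=\int(1+m-h)\varpi$, with integrals over $[0,2\pi]$. The equation
$$(h\varpi g)'=\Big(1+m-h-\mathcal I\big/\!\textstyle\int\varpi\Big)\varpi$$
has periodic solutions, and the integration constant can be chosen so that $\int g=0$. For this $g$, the expression (10) equals the constant $-\mathcal I/\int\varpi$. It remains to prove that $\mathcal I>0$.

We have $(1+m-h)\varpi=e^{-V}\big(\frac{1-s^2}s+ms\big)$. Averaging over the shift by $\pi$ gives
$$\mathcal I=\int\Big(\frac{1-s^2}s\cosh V-ms\sinh V\Big).$$
Let $\Psi(\vartheta)=\frac12\int_\vartheta^{\vartheta+\pi}ms$, so that $\Psi'=-ms$. Integration by parts gives
$$\mathcal I=\int(1-s^2)\cosh V\,\Big(\frac1s-\frac{\Psi m'}h\Big).\tag{12}$$

We claim that $|\Psi|<r$. This is clear if $u=0$. Otherwise, a zero of $m$ splits $[\vartheta,\vartheta+\pi]$ into two intervals, on which $m$ has opposite signs. By (11),
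$$|r'|\le|m|s\le|m|=|m''|.$$
At the zero, $r=1$ and $|m'|=|u|$. At both endpoints, $r=r(\vartheta)$ and $|m'|\le r(\vartheta)$. So the integral of $|m|s$ over each interval lies in $[1-r(\vartheta),\,|u|+r(\vartheta)]$. Subtracting the two integrals gives $2|\Psi|\le2r+|u|-1<2r$, as claimed.

Since $|m'|\le\sqrt h$, we obtain $|\Psi m'|/h<r/\sqrt h=1/s$. As $s\not\equiv1$, equation (12) gives $\mathcal I>0$.

**Case 2: $h$ has a zero.** Shift $\vartheta$ so that $h(0)=0$. The constraints on $W$ force $W=\operatorname{diag}(1,0)$ and $u=(u_1,0)$ with $|u_1|<1$. With $t=\cos\vartheta$, we have $h=1-t^2$ and $m=u_1t$.

Fix $t_1\in(|u_1|,1)$ and put $\eta=t_1(t_1-|u_1|)\in(0,1)$. Choose a smooth, compactly supported $\chi:(-1,1)\to[0,1]$ with $\chi=1$ on $[-t_1,t_1]$ and $(1-t^2)|\chi'(t)|\le\eta/2$. This is possible because $\int dt/(1-t^2)$ diverges at $\pm1$. The function $g=\chi(\cos\vartheta)\cot\vartheta$ is smooth and odd, and (10) becomes
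$$\tfrac4{t_0}\mathcal LF=-(1-\chi)\,t(t+u_1)-\chi-t(1-t^2)\chi'(t)\le-\eta/2.$$
∎

### D.3 Part (b) when $K$ has rank one

Here the $\alpha^3$ term vanishes, and we compute the first nonzero term. The idea is that $\nu$ integrates holomorphic functions almost like a point mass at a complex point.

**Complex coordinates.** Choose axes with $\Gamma=\operatorname{diag}(\gamma_1^2,\gamma_2^2)$. Put $\ell=(1/\gamma_1,i/\gamma_2)$, $Z(x)=\ell^\top x$, and
$$\Omega=Z(\omega)p,\qquad K_k=\mathbb E[Z(\omega)^k\phi^{\otimes k}].$$
Then $K_1=0$ because $\mathbb EQ=0$, and $K_2=0$ because $\ell^\top\Gamma\ell=0$. By Lemma 3.1(c), some coordinate of $Z(\omega)\phi$ is not almost surely zero. It takes finitely many values, so by Vandermonde's determinant one of its positive-order moments is nonzero. Let $j\ge3$ be the least index with $K_j\ne0$. We prove that
$$\Lambda(\alpha)=-\frac{(\det\Gamma)^j}j\,K_j^\top\Sigma_j\overline{K_j}\;\alpha^{2j-1}+O(\alpha^{2j}).\tag{13}$$
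The coefficient is strictly negative by Lemma 3.1(b).

Put $\Xi=\overline{Z(x)}/Z(x)$ and $U=v/Z(x)$. These are bounded functions on the subset $\{R\le1\}$ of projective space. We have $x/Z(x)=\hat x(\Xi):=\big(\gamma_1\frac{1+\Xi}2,\gamma_2\frac{1-\Xi}{2i}\big)$, and (3) becomes
$$\Xi^+=\frac{\Xi+\alpha\overline\Omega^\top U}{1+\alpha\Omega^\top U},\qquad U^+=\frac{U+\alpha(AU-Q^\top\hat x(\Xi))}{1+\alpha\Omega^\top U}.\tag{14}$$
These formulas extend holomorphically to $|\Xi|\le1$ and bounded complex $U$. Let $\Xi_0=\gamma_2^2-\gamma_1^2\in(-1,1)$ and $o=(\Xi_0,0)$. Since $\hat x(\Xi_0)=(\det\Gamma)\overline\ell$, the map (14) sends $o$ to $(\Xi_0,-\alpha(\det\Gamma)\overline\Omega)$.

**Expansion of one step.** Let $\mathcal H_k$ consist of the homogeneous polynomials of degree $k$ in $U$ whose coefficients are holomorphic in $\Xi$ near the closed unit disc. Let $\mathcal H$ be the space of their finite sums. For $g\in\mathcal H$, let $D_ig\in\mathcal H$ be the coefficient of $\alpha^i$ in the Taylor expansion of $\mathbb Eg(\Xi^+,U^+)$. Write $\nu(g)=\int_{\mathcal C}g\,d\nu$. By (8), for every $N$,
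$$\sum_{i=1}^N\alpha^i\nu(D_ig)=O(\alpha^{N+1}).\tag{15}$$
We use three properties.

1. $D_1g=\partial_Ug\cdot\bar AU$. For $k\ge1$ this operator is invertible on $\mathcal H_k$, with $D_1^{-1}f=-\int_0^\infty f(\Xi,e^{t\bar A}U)\,dt$.

2. Let $g\in\mathcal H_k$ and $i\ge1$. By the formula for the image of $o$, we have $D_ig(o)=0$ unless $i=k\ge j$. In that case, $D_kg(o)=(-\det\Gamma)^k\,\mathbb Eg(\Xi_0,\overline\Omega)$.

3. For $g\in\mathcal H_0$ we have $D_ig\in\mathcal H_i$. The function $g_2=-D_1^{-1}D_2g\in\mathcal H_2$ satisfies
$$D_2g_2(\Xi,0)=-\tfrac{t_0}2(\Xi-\Xi_0)(1-\Xi_0\Xi)\,(\Xi g')'.\tag{16}$$

To check (16), note that $g+\alpha g_2$ is the function $F_\alpha$ of Lemma A.2 for $F(x)=g(\Xi(x))$. So the left side equals $\mathcal LF$ when $|\Xi|=1$. Now use (9) together with
$$x^\top\Gamma x=\tfrac14Z^2(\Xi-\Xi_0)(1-\Xi_0\Xi),\qquad \operatorname{tr}(\Gamma\nabla^2F)=4\partial_Z\partial_{\overline Z}F=-4Z^{-2}(\Xi g')'.$$
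The identity extends to the disc by analyticity.

The map $g\mapsto(\Xi g')'$ sends $\Xi^{k+1}$ to $(k+1)^2\Xi^k$, so it maps $\mathcal H_0$ onto itself. Hence every $f\in\mathcal H_0$ with $f(\Xi_0)=0$ has the form (16).

**Claim.** *For every $f\in\mathcal H$ with $f(o)=0$, we have $\nu(f)=O(\alpha^{j-1})$.*

We prove the bound $O(\alpha^s)$ for all such $f$ by induction on $s$. It is trivial for $s=0$. Assume it for some $s\le j-2$.

First let $f\in\mathcal H_k$ with $k\ge1$, and put $g=D_1^{-1}f$. By (15),
$$\nu(f)=-\sum_{i=2}^j\alpha^{i-1}\nu(D_ig)+O(\alpha^j).\tag{17}$$
The terms with $i<j$ are $O(\alpha^{s+1})$ by property 2 and the induction hypothesis. The term with $i=j$ is $O(\alpha^{j-1})$. Hence $\nu(f)=O(\alpha^{s+1})$.

Next let $f\in\mathcal H_0$ vanish at $\Xi_0$, and represent it as in (16). Apply (15) to $g$ and to $g_2$. Since $D_1g=0$ and $D_2g+D_1g_2=0$,
$$\sum_{i=3}^{j+2}\alpha^{i-3}\,\nu(D_ig+D_{i-1}g_2)=O(\alpha^j).$$
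All these functions vanish at $o$ by property 2, because $j>2$. So the terms with $i\ge4$ are $O(\alpha^{s+1})$. The function with $i=3$ is $f$ plus terms of positive degree, which were just bounded. Hence $\nu(f)=O(\alpha^{s+1})$, and the claim follows.

**Conclusion.** Let $f_k=\mathbb E(\Omega^\top U)^k\in\mathcal H_k$, which vanishes for $1\le k<j$. Apply (8) with $g=\log(|Z(x)|/|z|)$ and use the claim:
$$\Lambda_\nu=\nu\big(\mathbb E\log|1+\alpha\Omega^\top U|\big)+O(\alpha^\infty)=\frac{(-1)^{j-1}}j\alpha^j\operatorname{Re}\nu(f_j)+O(\alpha^{2j}).$$
Put $g=D_1^{-1}f_j$. Equation (17), the claim and (7) give $\nu(f_j)=-\alpha^{j-1}D_jg(o)+O(\alpha^j)$. By properties 1 and 2 and (6),
$$-D_jg(o)=(-\det\Gamma)^j\int_0^\infty\mathbb E\big(Z(\omega)\overline{Z(\tilde\omega)}\,\phi^\top H(t)\tilde\phi\big)^jdt=(-\det\Gamma)^jK_j^\top\Sigma_j\overline{K_j}.$$
This proves (13) and completes part (b). ∎

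## E Proofs of Theorem 4.2 and Corollary 4.3

**Step 1: centering.** Identify $\mathcal N$ with $\mathbb R$. The vector $(\theta-\bar\theta,\lambda-\bar\lambda)$ follows (2) with the additional term $\alpha\eta$, where
$$\eta=\big(\psi\phi^\top\bar\lambda,\ (\delta(\bar\theta)-\phi^\top\bar\lambda)\phi\big),\qquad\mathbb E\eta=0.$$

In case (a), let $z$ be this vector. Since $\bar\lambda=0$, it satisfies (4) with $\zeta=0$ and $\xi-Q^\top x=\delta(\bar\theta+xn)p$.

In case (b), let $z$ be $\sqrt\alpha$ times this vector. It satisfies (4) with $\zeta=(\psi^\top n)(\phi^\top\bar\lambda)$ and $\xi=O(\sqrt\alpha)$.

In both cases $\mathcal L_{\zeta,\xi}F=\frac12a_\alpha F''$, where the quadratic polynomial $a_\alpha$ converges to
$$a(x)=a_0+\tau x^2.$$
Here $a_0=\mathcal E(\bar\theta)$ in case (a), and $a_0=\sigma^2$ in case (b). Let $\mu_\alpha$ be the stationary distribution of $z$.

**Step 2: finite horizons.** Put $N=\lfloor8/(\tau\alpha^3)\rfloor$, and let $z_0$ range over a bounded set. By (5), for a suitable $C'$ the mean of $1+|x|^2+C'\alpha y$ grows by a factor of at most $1+C\alpha^3$ per step. Hence, for $k\le N$,
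$$\mathbb Ex_k^2\le C,\qquad\mathbb Ey_k\le C(1-c\alpha)^k+C\alpha.\tag{18}$$
Let $F$ be smooth with $|F|+(1+x^2)|F''|\le C(1+|x|)$. We claim that, uniformly in $k\le N$ and $z_0$,
$$\varepsilon_k(z_0):=\mathbb EF(x_k)-F(x_0)-\frac{\alpha^3}2\sum_{i<k}\mathbb E[a_\alpha F''(x_i)]\longrightarrow0.\tag{19}$$

Stop the process when $|x_i|>L$ or $y_i>y_0+1$. For the stopped process, summing Lemma A.2 and using (18) shows that the corresponding error is $O_L(\sqrt\alpha)$. By Doob's inequality and Lemma A.1, the probability of stopping by time $N$ is at most $C/L^2+o(1)$. By Cauchy–Schwarz and (18), removing the stopping changes the error by at most $C/L+o(1)$. Letting $\alpha\to0$ and then $L\to\infty$ proves (19).

**Step 3: tightness.** Step 2 also applies to the homogeneous recursion (3), for which $a_\alpha=\tau x^2$. Take $F=(x^2+\epsilon^2)^{1/4}$ with $\epsilon=10^{-4}$. Direct differentiation gives $x^2F''\le-F/4+\sqrt\epsilon$. For $|z_0|=1$, the numbers $u_k=\mathbb EF(x_k)-\varepsilon_k$ therefore satisfy
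$$u_{k+1}\le u_k-\tfrac\tau8\alpha^3\big(u_k-4\sqrt\epsilon-o(1)\big).$$
Thus $\mathbb E|x_N|^{1/2}\le e^{-1}(1+\epsilon^2)^{1/4}+4\sqrt\epsilon+o(1)$. Together with (18) and scaling, this gives
$$\mathbb E|z_N|^{1/2}\le\tfrac12|z_0|^{1/2}\quad\text{for all }z_0.$$

A solution of (4) is a homogeneous solution plus the solution started at zero. So it satisfies $\mathbb E|z_N|^{1/2}\le\frac12|z_0|^{1/2}+C$. Iterating and using Lemma 2.2 gives $\int|z|^{1/2}d\mu_\alpha\le2C$. The family $\mu_\alpha$ is therefore tight. By stationarity and (18), $v\to0$ in probability under $\mu_\alpha$.

**Step 4: identification.** Let $F$ have compact support. Then $\varepsilon_N$ is uniformly bounded and tends to zero uniformly on bounded sets. Integrating it against $\mu_\alpha$ gives $\int a_\alpha F''d\mu_\alpha\to0$.

Every limit $\mu$ of the $x$-marginals therefore satisfies $(a\mu)''=0$ in the sense of distributions. So $a\mu$ has an affine density, which is constant because it is nonnegative. If $a_0>0$, then $\mu$ has density proportional to $1/(a_0+\tau x^2)$. If $a_0=0$, integrability forces the constant to vanish, and $\mu$ is the point mass at zero. This proves (a) and (b).

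**Step 5: infinite mean.** Suppose that $\int|x|\,d\mu_\alpha<\infty$. Then the stationary process $x_k$ is a martingale. Equality in Jensen's inequality for $\sqrt{1+x^2}$ gives $x_1=x_0$ almost surely. A unique stationary distribution is ergodic, so $x$ is $\mu_\alpha$-almost surely constant. When $a_0>0$, Step 4 excludes this for all small $\alpha$. ∎

**Proof of Corollary 4.3.**

(a) The vector $\theta_*$ solves the PBE, so $\theta_*=\bar\theta+x_*n$ for some $x_*$. Put $\varsigma=\sqrt{\mathcal E(\bar\theta)/\tau}$ and $r=\sqrt{\mathcal E(\theta_*)/\tau}$, so that $r^2=\varsigma^2+x_*^2$. By Theorem 4.2, $|\theta^{(\alpha)}-\theta_*|$ converges in law to $|\varsigma\mathsf C-x_*|$. If $\varsigma=0$, this equals $r$. Otherwise,
$$\mathbb P(|\varsigma\mathsf C-x_*|\le r)=\frac1\pi\Big(\arctan\frac{r+x_*}\varsigma+\arctan\frac{r-x_*}\varsigma\Big)=\frac12,$$
because the two arguments are positive with product one. In both cases $r$ is the unique median of the limit, so the medians converge to $r$.

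(b) The point $(\theta_*,0)$ is fixed by every update. The error therefore follows (2), and Theorem 4.1 applies.

(c) Multiplying (1) by $x^\top$ gives $x^\top B\theta_{\rm RGTD}=0$. Apply Cauchy–Schwarz in the inner product defined by $B$. ∎

## F Explicit comparison with prior work

**1. Constant step-size theory.** The results of [5, 12] use a Hurwitz mean matrix to obtain moment contraction. In the singular regime no moment of order at least one contracts, and Theorem 4.1 gives almost sure contraction instead. The constant step-size results of [20] allow a singular FIM, but concern constrained iterates and their mean ODE. That ODE is stationary on the solution set, so it does not detect the motion studied here.

**2. Slow diffusion along solution sets.** Li, Wang and Arora [13] analyze SGD along a manifold of minimizers on the time scale $\alpha^{-2}$. Pashakhanloo and Koulakov [15] use an SDE approximation to derive a diffusion rate of order $\alpha^3$ for a linear autoencoder. Their mechanism, in which transverse fluctuations drive tangential motion, is also the one behind Proposition 3.2. Their solution manifold is compact, so the question of divergence along it does not arise.

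**3. Stabilization by noise.** Almost sure stability without moment stability, and the polar method for computing Lyapunov exponents, are classical [10]. Related effects in SGD appear in [4, 21], and heavy tails caused by multiplicative noise appear in [22]. The Fourier argument in Lemma 3.1 is the familiar positive-realness of passive reciprocal systems. The contribution of Theorem 4.1 is that, for GTD2, the sign of the exponent is the same for *every* problem of nullity at most two. This rests on the positivity of (12) and on the expansion (13).
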